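# The Static-Arbitrage Lower Bound on a Three-Asset Basket Option Is EXPTIME-Complete at High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sharp model-free lower bound on a basket call when the calls on each asset are priced, at all strikes, by a piecewise constant density or by a finite mixture of Black–Scholes formulas. For two assets the bound is a one-dimensional integral. We prove that for three assets, approximating it within $2^{-d}$ is EXPTIME-complete when the input consists of the parameters in binary and $d$ in unary. This holds for an at-the-money basket of equally weighted, identically distributed assets, with the number of mixture components allowed to grow. It follows, without any complexity-theoretic conjecture, that no algorithm produces $d$ binary places of the bound in time polynomial in $d$ and the size of the data. We also exhibit three-asset markets in which every sub-replicating portfolio of positive price needs exponentially many strikes.

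KEYWORDS: Basket option; Static-arbitrage bound; Computational complexity; Linear programming; Complete mixability

## 1 Introduction

A European basket call pays $(\sum_{i=1}^n w_iS_i-K)^+$, where the $S_i$ are asset prices at maturity. Calls on a single asset reveal its risk-neutral law but say nothing about its dependence on the other assets. The static-arbitrage bounds are the largest and smallest basket prices among all joint laws that reproduce these calls. This paper asks how much computation the smallest price requires.

Hobson, Laurence and Wang found the upper bound for every $n$ [16] and the lower bound for $n=2$ [15]. With unit weights and continuous distribution functions $F_1,F_2$, the latter equals

$$\int_{\mathbb R}\bigl(1-F_1(x)-F_2(K-x)\bigr)^+dx. \tag{1}$$

For piecewise constant densities, both bounds can be evaluated exactly in polynomial time. For $n\ge3$, explicit lower bounds are known only in special cases, such as identical monotone densities [22] or a dominant asset [1], and Abou Daya, Bernard and Vanduffel [1] describe the general characterization as open. The at-the-money bound vanishes exactly when the assets can be coupled to have a constant sum, which connects the problem to the open questions on mixability in [23].

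A second line of work turns to linear programming. For finitely many quotes, d'Aspremont and El Ghaoui [5] and Peña et al. [20] obtain tractable programs in special cases. Cho, Kim and Lee [4] treat any number of assets and quotes in polynomial time, provided that weights and strikes are polynomially bounded integers. A whole curve of call prices is handled by placing strikes on a grid, as in [19]. The cost of a grid grows like a power of $1/\varepsilon$ for accuracy $\varepsilon$, whereas (1) yields $d$ digits at a cost polynomial in $d$. One would like to know whether a suitable analogue of (1) could remove the need for a grid.

We prove that it cannot. For three assets, computing $d$ binary places of the lower bound is as hard as any problem solvable in exponential time (Theorem 2). The marginals may be identical, and they may be histograms or lognormal mixtures, the latter being a standard smile model [3]. Since exponential time is known to exceed polynomial time, the resulting lower bound on running time is unconditional (Corollary 3). The hard instances have a growing number of components and call for exponentially fine accuracy. The theorem says nothing about three single lognormal laws or about a fixed tolerance.

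Earlier hardness results draw on other sources of difficulty. Haus [14] requires the coupling to be a rearrangement of matrix entries, Altschuler and Boix-Adserà [2] let the number of marginals grow, and Taşkesen et al. [21] let the dimension grow. They obtain NP-hardness or #P-hardness. Our problem is convex and has three one-dimensional marginals. If these were listed atom by atom, it would be a linear program of polynomial size.

The proof uses several known ideas. We start from the refereed games of Feige and Kilian [7], written in the linear form of Koller and Megiddo [17]. The encoding by triples of integers adapts the classical reductions for numerical matching and subset sum [11], in the spirit of the universality theorem of De Loera and Onn [6]. The new ingredient is a market in which polynomially many mixture components confine the basket to an exponentially large prescribed set of scenarios, with errors that only add up along the construction.

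Section 2.1 states the results. Sections 2.2 and 2.3 prepare a hard packing problem, and Sections 2.4 and 2.5 turn it into a market. Section 2.6 covers larger baskets and negative weights. The size of sub-replicating portfolios is examined in Section 3, and Section 4 concludes.

## 2 Complexity of the Lower Bound

### 2.1 Formulating the problem

We work under the following assumptions.

**Assumption 1.** The basket has three assets with unit weights and a rational strike $K>0$. Call prices are known at all strikes, so the law $\mu_i$ of each $S_i$ is given.

**Assumption 2.** Each $\mu_i$ is a finite mixture in one of two formats, with rational weights and parameters written in binary.

- **(H)** The components are uniform laws on intervals of positive length in $\mathbb R_+$.
- **(B)** The components are laws of $F\exp(\sigma\zeta-\sigma^2/2)$, where $F,\sigma>0$ and $\zeta$ is standard normal.

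**Assumption 3.** Trading is frictionless and the interest rate is zero.

The lower bound is

$$L(\mu_1,\mu_2,\mu_3;K)=\inf\bigl\{\mathsf E(S_1+S_2+S_3-K)^+ : S_i\sim\mu_i\bigr\}.$$

We use the same definition for integrable laws on $\mathbb R$, and write $L(\mu)=L(\mu,\mu,\mu;3)$. If $S_i\sim\mu_i$ and $S_i'\sim\mu_i'$ can be coupled with $\mathsf E|S_i-S_i'|\le\delta_i$, then

$$|L(\mu_1,\mu_2,\mu_3;K)-L(\mu_1',\mu_2',\mu_3';K)|\le\delta_1+\delta_2+\delta_3. \tag{2}$$

To see this, start from any joint law of the $S_i$, draw each $S_i'$ from its conditional law given $S_i$, and use that the payoff is 1-Lipschitz. We first record what discretization achieves.

**Proposition 1** *Under Assumptions 1 to 3, the lower bound can be computed within $\varepsilon=2^{-d}$ in time polynomial in the size of the data and $(1+K)/\varepsilon$.*

**Proof:** By put–call parity it suffices to minimize $\mathsf E(K-\sum_iS_i)^+$, which depends only on the variables $\min(S_i,K)$. Let $J=\lceil12K/\varepsilon\rceil$ and round these variables down to multiples of $K/J$. Approximate each resulting law by a rational one within total variation distance $1/J$. In either format this takes time polynomial in $J$ and the size of the data. By the argument for (2), the minimum changes by at most $6K/J\le\varepsilon/2$. What remains is a linear program with $(J+1)^3$ variables. ■

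Recall that EXPTIME is the class of languages whose words $u$ can be recognized in deterministic time $2^{\mathrm{poly}(|u|)}$. Our main result is the following.

**Theorem 2** *Suppose that Assumptions 1 to 3 hold, and fix either format. For every language $\mathcal L$ in EXPTIME, there is a polynomial-time algorithm that maps each word $u$ to a law $\mu$ of mean one in that format and an integer $d$, written in unary, such that*

$$u\in\mathcal L\ \Longrightarrow\ L(\mu)\le2^{-d},\qquad u\notin\mathcal L\ \Longrightarrow\ L(\mu)\ge4\cdot2^{-d}. \tag{3}$$

*In format* (H), *$\mu$ is supported in $[1/2,3/2]$, and for $u\in\mathcal L$ some coupling has $S_1+S_2+S_3=3$ almost surely. In format* (B), *only two values of $\sigma$ occur.*

**Corollary 3** *In either format, distinguishing the two cases in* (3) *is EXPTIME-complete. Moreover, there is $c>0$ such that no deterministic algorithm computes $L(\mu)$ within $2^{-d}$ on all inputs in time $O(2^{N^c})$, where $N$ is $d$ plus the bit length of $\mu$.*

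**Proof:** An approximation within $2^{-d}$ separates the two cases, so the first claim follows from Proposition 1 and Theorem 2. By the time hierarchy theorem [13], some $\mathcal L$ in EXPTIME cannot be decided in time $O(2^{|u|})$. Its reduction satisfies $N\le|u|^a$ for some $a$ and all long $u$. Take $c=1/a$. ■

For the proof of Theorem 2, fix $\mathcal L$ and $u$. From now on, "polynomial" refers to $|u|$.

### 2.2 Passing from games to a packing program

We need a linear program of exponential size whose value reveals whether $u\in\mathcal L$, with a gap that is only singly exponentially small. We obtain it from the following theorem of Feige and Kilian [7]; see also [12, Section 1.3].

*For every $\mathcal L$ in EXPTIME there is a probabilistic polynomial-time referee with private coins who, on input $u$, exchanges private messages with two unbounded, possibly randomized provers, and then accepts or rejects. If $u\in\mathcal L$, the first prover has a strategy that keeps the rejection probability at most $1/3$ against every opponent. If $u\notin\mathcal L$, the second prover has a strategy that keeps it at least $2/3$ against every opponent.*

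The next lemma is a gap version of the known hardness of the exact value of succinct matrix games [8, 9]. Its proof uses standard devices.

**Lemma 4** *One can construct in polynomial time a rational $\gamma\in(0,1]$ and a Boolean circuit computing the entries of a $D\times D$ zero–one matrix $M$, where $D\ge2$ is a power of two, with the following properties.*

*(a) If $u\in\mathcal L$, some $x\in[0,1]^D$ satisfies $Mx\le\mathbf 1$ and $\mathbf 1\cdot x=2$.*

*(b) If $u\notin\mathcal L$, every $x\ge0$ with $Mx\le\mathbf 1$ satisfies $\mathbf 1\cdot x\le2-\gamma$.*

**Proof:** After padding, the referee uses $k$ coins and $k$ rounds, with $k$ polynomial. In each round, each prover receives a $k$-bit question and returns a $k$-bit answer. A history of a prover is a sequence $h=(q_1,a_1,\dots,q_t,a_t)$ with $0\le t\le k$, and it is complete if $t=k$. For a vector $x$ indexed by histories, define the residual vector $e(x)$ by

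$$e_\emptyset(x)=1-x(\emptyset),\qquad e_{h,q}(x)=x(h)-\sum_ax(h,q,a)\quad(h\text{ not complete}).$$

Call $x$ a plan if $x\ge0$ and $e(x)=0$. A strategy determines the plan in which $x(h)$ is the probability of giving the answers of $h$ when asked its questions, and every plan arises in this way.

For a coin string $r$, put $A_r(h,h')=1$ if both histories are complete and the referee, on receiving their answers, asks their questions and rejects. Put $A_r(h,h')=0$ otherwise. If $A$ is the average of the $A_r$, the rejection probability under plans $x,y$ is $x^\top Ay$.

We now remove the plan constraints. Given $c\ge0$, define by backward induction

$$V(h)=c(h)+\sum_q\lambda_{h,q},\qquad\lambda_{h,q}=\max_aV(h,q,a),\qquad\lambda_\emptyset=V(\emptyset),$$

where the sum is empty for complete $h$. The entries of $\lambda$ lie in $[0,\|c\|_1]$, and for all $y\ge0$,

$$c\cdot y+\lambda\cdot e(y)=V(\emptyset)+\sum_{h,q,a}y(h,q,a)\bigl(V(h,q,a)-\lambda_{h,q}\bigr)\le V(\emptyset).$$

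The value $V(\emptyset)$ is attained by the plan that always chooses a maximizing answer. With $\min$ in place of $\max$, the same holds with the inequality reversed.

Let a minimizer choose $(x,\lambda)\ge0$ and a maximizer choose $(y,\lambda')\ge0$, with payoff

$$\Phi=x^\top Ay+\lambda\cdot e(y)+\lambda'\cdot e(x).$$

If $u\in\mathcal L$, the minimizer guarantees $\Phi\le1/3$ by taking the first prover's plan $x$ and the multiplier for $c=A^\top x$. If $u\notin\mathcal L$, the maximizer guarantees $\Phi\ge2/3$ by taking the second prover's plan $y$ and the $\min$ version of the multiplier for $c=Ay$.

Encode the coordinates of $(x,\lambda)$ by bit strings of a common polynomial length, leaving at least one string unused. Let $D_0$ be the number of strings and $C=D_0^3$. The two choices just described have $\ell_1$-norm at most $C$. They are therefore convex combinations of $0$ and the vectors $C\mathbf e_i$. We index these vertices by the strings, letting unused strings stand for $0$. Since $\Phi$ is affine in each player's variable, the two choices are mixed strategies in a finite game on the vertices.

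At a pair of vertices, the payoff $\Phi_r$ obtained by putting $A_r$ in place of $A$ is an integer in $[-C^2,C^2]$ that is computable in polynomial time. Draw $r$ and $\tau\in\{0,\dots,8C^2-1\}$ uniformly, and pay 1 if $\tau<4C^2+2\Phi_r-1$ and 0 otherwise. The expected payment is $\frac12+(\Phi-\frac12)/(4C^2)$. Finally, let each player append a bit string to the chosen vertex, and read $(r,\tau)$ from the bitwise sum modulo two of these strings. A player who picks the string uniformly keeps the same guarantee.

Let $M$ be the resulting zero–one matrix, with columns belonging to the minimizer, and put $\delta=1/(24C^2)$. If $u\in\mathcal L$, there is a probability vector $\xi$ with entries at most $1/2$ and $M\xi\le\frac12\mathbf 1$. Then $2\xi$ proves (a). If $u\notin\mathcal L$, some convex combination of the rows is at least $\frac12+\delta$ in every entry. Hence $Mx\le\mathbf 1$ and $x\ge0$ imply $\mathbf 1\cdot x\le(\frac12+\delta)^{-1}\le2-2\delta$. Take $\gamma=2\delta$. ■

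### 2.3 Encoding the program by zero-sum triples

Let $A_1,A_2,A_3$ be finite subsets of an abelian group. A *packing* assigns nonnegative weights to the triples $(a_1,a_2,a_3)\in A_1\times A_2\times A_3$ with sum zero. For each $i$ and $a\in A_i$, the triples with $a_i=a$ must have total weight at most one. Write $\nu(A_1,A_2,A_3)$ for the largest total weight of a packing. The *cube* with generators $v_1,\dots,v_m$ is the set of all sums $\pm v_1\pm\dots\pm v_m$.

**Proposition 5** *With $\gamma$ as in Lemma 4, one can construct in polynomial time a positive integer $\theta$ and even integers $v_{ij}$, $1\le i\le3$, $1\le j\le m$, such that the cubes $Q_i$ with generators $v_{i1},\dots,v_{im}$ satisfy*

$$\nu(Q_1,Q_2,Q_3)\ge\theta\ \text{ if }u\in\mathcal L,\qquad\nu(Q_1,Q_2,Q_3)\le\theta-\gamma\ \text{ if }u\notin\mathcal L.$$

**Proof:** In the first step, we represent $M$ by three subsets of $\mathbb Z^3$. For a column $l$ and a row $j$, both in $\{0,\dots,D-1\}$, put $\alpha=lD+j$. Let $\chi(\alpha)=j$ if $M_{jl}=1$ and $\chi(\alpha)=D+\alpha$ otherwise. Define

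$$\begin{aligned}
A_1&=\{p_\alpha=(\alpha,\alpha^2,0)\},\qquad A_2=\{q_\alpha=(-\alpha,-\alpha^2,-\chi(\alpha))\},\\
A_3&=\{(0,0,c):0\le c<D+D^2\}\cup\{r_\alpha=(-1,-2\alpha-1,\chi(\alpha)):j<D-1\}.
\end{aligned}$$

Comparing coordinates shows that the only zero-sum triples are $(p_\alpha,q_\alpha,(0,0,\chi(\alpha)))$ and, for $j<D-1$, $(p_{\alpha+1},q_\alpha,r_\alpha)$. Denote their weights by $f_{lj},g_{lj}\in[0,1]$. The packing constraints are

$$f_{lj}+g_{lj}\le1,\quad g_{lj}+f_{l,j+1}\le1\quad(j<D-1),\qquad\sum_lM_{jl}f_{lj}\le1\quad(\text{all }j).$$

For $x$ as in Lemma 4(a), the choice $f_{lj}=x_l$, $g_{lj}=1-x_l$ is a packing of weight $D(D-1)+2$.

Conversely, take any packing and let $t_l=\sum_jf_{lj}+\sum_jg_{lj}$. Deleting any one $f_{lj}$ from the sequence $f_{l0},g_{l0},f_{l1},\dots,f_{l,D-1}$ leaves $D-1$ adjacent pairs, so $t_l\le D-1+f_{lj}$ for every $j$. Thus $x_l=(t_l-D+1)^+$ satisfies $Mx\le\mathbf 1$. If $u\notin\mathcal L$, the total weight is therefore at most $D(D-1)+2-\gamma$.

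In the second step, we pass to cubes. All coordinates above lie in $[-2D^4,2D^4)$, so a candidate point is an affine function of polynomially many bits. Membership in $A_i$ is decided from these bits by a NAND circuit of polynomial size. For each gate, with inputs $b,b'$, introduce an output bit $g$ and an auxiliary bit $g'$. The affine form

$$b+b'+2g-g'-2$$

vanishes for some $g'\in\{0,1\}$ if and only if $g$ is the correct output. Add the form $g_{\rm out}-1$ for the final gate. Let $\xi$ list all the bits, let $a_i(\xi)$ be the candidate point, and let $z_i(\xi)$ be the vector of these forms. Then $A_i=\{a_i(\xi):z_i(\xi)=0\}$.

Define integer affine maps into a common lattice by

$$\Psi_1=(a_1,z_1,0,0,1),\qquad\Psi_2=(a_2,0,z_2,0,1),\qquad\Psi_3=(a_3,0,0,z_3,-2).$$

The set $B_i$ of all points $\pm2\Psi_i(\xi)$ is a cube. Indeed, if $\Psi_i(\xi)=b_0+\sum_{j\ge1}\xi_jb_j$, its generators are $2b_0+\sum_{j\ge1}b_j$ and $b_1,b_2,\dots$. A triple in $B_1\times B_2\times B_3$ has sum zero exactly when its three signs agree, all $z_i$ vanish, and $a_1+a_2+a_3=0$. The packing problem for the $B_i$ thus consists of two disjoint copies of the one for the $A_i$.

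Finally, apply the linear map $z\mapsto2\sum_lz_lb^l$, where the integer $b$ exceeds three times the largest absolute coordinate in the $B_i$. It is injective on each $B_i$ and sends nonzero sums of triples to nonzero integers. Let $Q_i$ be the image of $B_i$, pad the generator lists with zeros to a common length, and set $\theta=2D(D-1)+4$. ■

### 2.4 Building the market

A cube may have exponentially many points, so we cannot list them as components of a law. Instead, we start a mass $\theta$ near the origin and force it through a chain of translations by $\pm v_{i1},\pm v_{i2},\dots$. Each translation costs only five components.

We begin with the parameters. Choose a polynomially bounded integer $\ell\ge1$ such that the quantities

$$\omega=2^{-\ell},\qquad T=m+\ell,\qquad\Delta_0=\frac{\gamma^2}{1344\cdot2^m\,T}$$

satisfy $\theta\omega\le\Delta_0/100$. Append the generators $v_{i,m+l}=2^{-l-1}$ for $l=1,\dots,\ell$. The translates of $[-\omega/2,\omega/2]$ by the signed sums of these new generators tile $[-1/2,1/2]$. Put

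$$W=\theta+\max_i\sum_{j\le m}|v_{ij}|,\qquad\beta=\frac{\gamma}{2\theta},\qquad H_j=\frac\theta\omega\ \ (1\le j<T),\qquad H_T=1.$$

Let $p\ge0$ be an even measurable function supported in $[-R,R]$, where $R\ge W$, such that

$$p\ge1\text{ on }[-W,W],\qquad p\le1+\beta\text{ everywhere}. \tag{4}$$

We specify $p$ in Section 2.5. Its integral $P$ is at least $2W>\theta$.

A *block* is a finite measure, called its local measure, translated by an offset $o$. For each $i\in\{1,2,3\}$ we take the following blocks, where $1\le j\le T$.

| Block | Local measure | Offset |
|---|---|---|
| $X_{i0}$ | mass $\theta$, uniform on $[-\omega/2,\omega/2]$ | $o(X_{i0})$ |
| $X_{ij}$ | density $H_jp$ | $o(X_{ij})$ |
| $Y_{ij}$ | density $H_jp$ | $o(Y_{ij})$ |
| $Z_{ij}^{\pm}$ | mass $\theta/2$ at $\pm v_{ij}$ | $-o(X_{i,j-1})-o(Y_{ij})$ |
| $Z_{ij}^0$ | mass $H_jP-\theta$ at $0$ | $-o(X_{ij})-o(Y_{ij})$ |

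The $X$ and $Y$ blocks other than $X_{3T}$ receive the offsets $20R\cdot10^k$, $k=1,2,\dots$, in any order. We set $o(X_{3T})=-o(X_{1T})-o(X_{2T})$. The offsets then sum to zero on the following unordered triples of blocks, which we call *links*:

$$\text{step: }\{X_{i,j-1},Y_{ij},Z_{ij}^\pm\},\qquad\text{return: }\{X_{ij},Y_{ij},Z_{ij}^0\},\qquad\text{main: }\{X_{1T},X_{2T},X_{3T}\}.$$

For any other triple of blocks, repetitions allowed, the offsets sum to at least $20R$ in absolute value. To check this, regard the $X$ and $Y$ blocks as independent symbols and each $Z$ block as the corresponding expression $-X-Y$. A sum of three offsets is $20R$ times a combination of powers of ten with coefficients in $[-3,3]$. It vanishes only if the formal sum is a multiple of $X_{1T}+X_{2T}+X_{3T}$. The triple must then contain equally many $Y$ and $Z$ blocks. If it contains none, it is the main link. If it contains one of each, the formal sum must be zero, and the triple is a step or return link.

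Let $\tilde\mu$ be the sum of all blocks. Its mass is $3\Lambda$, where $\Lambda=\theta+3P\sum_jH_j$, and its first moment is zero. Indeed, the local contributions cancel by symmetry. Among the offsets, each $o(X_{iT})$ has total coefficient $\theta$, and every other $o(X_{ij})$ or $o(Y_{ij})$ has total coefficient zero.

Call a measure $\pi$ on $\mathbb R^3$ *admissible* if all three of its marginals equal $\tilde\mu/3$. Write $\Sigma=x_1+x_2+x_3$.

**Proposition 6** *Suppose that $p$ satisfies the conditions above. If $u\in\mathcal L$, some admissible $\pi$ is concentrated on $\{\Sigma=0\}$. If $u\notin\mathcal L$, every admissible $\pi$ satisfies $\int|\Sigma|\,d\pi\ge\Delta_0$.*

We use the classical fact [10] that there are $U_1,U_2,U_3$, each uniform on $[-1/2,1/2]$, with sum zero. For instance, with $V$ uniform on $[0,1]$, take

$$U_1=V-\tfrac12,\qquad U_2=V-\mathbf 1_{\{V\ge1/2\}},\qquad U_3=-U_1-U_2. \tag{5}$$

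**Proof:** Suppose first that $u\in\mathcal L$. Scale a packing of the cubes to have weight exactly $\theta$. On a measure space of total mass $\theta$, let $(q_1,q_2,q_3)$ be distributed according to this packing, and let $(U_1,U_2,U_3)$ be as in (5) and independent of it. Fix one representation of each point of $Q_i$ as a signed sum, and expand $U_i$ using the tiling above. This gives

$$q_i+U_i=t_{i0}+\sum_{j=1}^T\epsilon_{ij}v_{ij},\qquad\epsilon_{ij}\in\{-1,1\},$$

where $t_{i0}$ is uniform on $[-\omega/2,\omega/2]$ and independent of $(\epsilon_{ij})_j$. Multiply all these variables by one independent fair sign. The stated properties persist, and now each $\epsilon_{ij}$ takes either value on a set of mass $\theta/2$.

Let $t_{ij}=t_{i0}+\sum_{l\le j}\epsilon_{il}v_{il}$, and let $g_{ij}$ be its density, which has integral $\theta$. This density is supported in $[-W,W]$ and bounded by $\theta/\omega$. The packing constraints give $g_{iT}\le1$. Hence $g_{ij}\le H_jp$ for all $j\ge1$. Place the following triples of local coordinates on the links:

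- $(t_{1T},t_{2T},t_{3T})$ on the main link;
- $(t_{i,j-1},-t_{ij},\epsilon_{ij}v_{ij})$ on the step link with sign $\epsilon_{ij}$;
- $(t,-t,0)$ on the return link, where $t$ has density $H_jp-g_{ij}$.

Every triple has sum zero, and together they use each block exactly. Adding the offsets and permuting the three coordinates uniformly at random gives the required $\pi$.

Now suppose that $u\notin\mathcal L$. Let $\pi$ be admissible and put $\Delta=\int|\Sigma|\,d\pi$. Label each coordinate at random with a block, using the densities of the blocks with respect to $\tilde\mu$ as probabilities. Counted over the three positions, the local coordinates carrying a given label are then distributed as that block's local measure. All local coordinates lie in $[-R,R]$, so $|\Sigma|\ge17R$ whenever the labels do not form a link.

Fix $i$ and suppress it. For $j<T$, let $O_j$ be the event that the labels form a step link containing $X_j$. Let $O_T$ be the event that they form the main link. On $O_j$, write $t$ for the local coordinate in $X_j$. We claim that, for $1\le j\le T$ and every 1-Lipschitz $h:\mathbb R\to\mathbb R$ with $|h|\le2R$ on $[-R,R]$,

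$$\left|\int_{O_j}h(t)\,d\pi-\int_{O_{j-1}}h(t+\epsilon v_j)\,d\pi\right|\le\Delta, \tag{6}$$

where $\epsilon$ is the sign of the step link.

To prove (6), write $t'$ for a local coordinate in $Y_j$. The integral of $h(t)$ over all occurrences of $X_j$ equals the integral of $h(-t')$ over all occurrences of $Y_j$, because both are $H_j\int hp$. These occurrences lie in four disjoint events.

- The event $O_j$ gives the first integral in (6).
- On $O_{j-1}$ we have $-t'=t+\epsilon v_j-\Sigma$. This gives the second integral, with a pointwise error of at most $|\Sigma|$.
- On the return link of $X_j$ we have $-t'=t-\Sigma$, so the two contributions cancel up to $|\Sigma|$.
- Off the links, the contributions total at most $6R\le|\Sigma|$ in absolute value.

Integrating the errors proves (6).

We apply (6) twice. The block $X_0$ has mass $\theta$ and occurs only on $O_0$ or off the links, so $\pi(O_0)\ge\theta-\Delta$. Taking $h=1$ gives

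$$\pi(O_T)\ge\theta-(T+1)\Delta. \tag{7}$$

Next, let $\psi_j$ be the distance to the set $[-\omega/2,\omega/2]+\{\pm v_1\pm\dots\pm v_j\}$, which lies in $[-W,W]$. We have $\psi_j(t\pm v_j)\le\psi_{j-1}(t)$, and $\psi_0(t)=0$ on $O_0$. Taking $h=\psi_j$ for $j=1,\dots,T$ and restoring the index $i$, we obtain

$$\int_{O_T}\operatorname{dist}\bigl(t_i,\ Q_i+[-\tfrac12,\tfrac12]\bigr)\,d\pi\le T\Delta, \tag{8}$$

where $t_i$ is the local coordinate in $X_{iT}$.

It remains to extract a packing. On $O_T$, each $t_i$ has density at most $1+\beta\le2$. Put $\eta=\gamma/(48\cdot2^m)$. Since $|Q_i|\le2^m$, the distance in (8) lies in $(0,\eta]$ on a set of mass at most $2^{m+2}\eta=\gamma/12$. By (8), it exceeds $\eta$ on a set of mass at most $T\Delta/\eta$. Discard these sets for $i=1,2,3$. Discard also $\{|\Sigma|\ge1/2\}$, which has mass at most $2\Delta$.

On the rest of $O_T$, each $t_i$ is within $1/2$ of a unique $q_i\in Q_i$. The sum $q_1+q_2+q_3$ is an even integer of absolute value less than two, so it is zero. The distribution of $(q_1,q_2,q_3)$, divided by $1+\beta$, is therefore a packing. By Proposition 5, the remaining mass is at most $(1+\beta)(\theta-\gamma)\le\theta-\gamma/2$. Together with (7), this yields

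$$\theta-(T+1)\Delta\le\theta-\frac\gamma2+\frac\gamma4+\frac{3T\Delta}\eta+2\Delta.$$

Hence $\gamma/4\le7T\Delta/\eta$, that is, $\Delta\ge\Delta_0$. ■

### 2.5 Fitting the two formats

**Proof of Theorem 2:** For $\kappa>0$, let $\mu_0$ be the law of $1+\kappa X$, where $X\sim\tilde\mu/(3\Lambda)$. It has mean one. The positive part of a centered variable has half the expectation of its absolute value. Proposition 6 therefore gives

$$L(\mu_0)=0\ \text{ if }u\in\mathcal L,\qquad L(\mu_0)\ge G:=\frac{\kappa\Delta_0}{2\Lambda}\ \text{ if }u\notin\mathcal L.$$

We shall replace $\mu_0$ by a law $\mu$ of mean one in the required format, with $|L(\mu)-L(\mu_0)|\le G/10$. Then (3) holds for the integer $d$ with $G/10\le2^{-d}<G/5$.

Call a mean-preserving modification of the blocks *small* if the sum over blocks of mass times mean displacement is at most $\Delta_0/100$. By (2), a small modification changes the lower bound by at most $G/50$.

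*Format* (H). Take $p=\mathbf 1_{[-W,W]}$ and $R=W$. Choose a power of two $\omega'\le\omega/2$ with $3\Lambda\omega'\le\Delta_0/100$. Spread each $Z$ block uniformly over an interval of length $\omega'$ centered at its atom. This modification is small. Choose a rational $\kappa$ that puts the support of the resulting law $\mu$ in $[1/2,3/2]$.

For $u\in\mathcal L$, a constant sum can still be achieved exactly. In the construction of Proposition 6, the first coordinate on each step or return link has a density that is constant between consecutive multiples of $\omega/2$. Cut its range into intervals of length $\omega'$. On the interval with center $c$, make the replacement

$$(t,\,-t-z,\,z)\ \longmapsto\ (c+\omega'U_1,\ -c-z+\omega'U_2,\ z+\omega'U_3), \tag{9}$$

where $z$ is the local position of the atom. This preserves the first two marginals and the zero sum, and spreads the atom as required.

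*Format* (B). Put $\sigma=2W/\beta$ and $R=k\sigma$, for a positive integer $k$ chosen below. Take

$$p(t)=\frac PI\,e^{-t^2/(2\sigma^2)}\,\mathbf 1_{\{|t|\le R\}},\qquad I=\int_{-R}^Re^{-t^2/(2\sigma^2)}\,dt,$$

where $P$ is rational and $1+\beta/2\le P/I\le1+\beta$. On $[-W,W]$ we have $p\ge(1+\beta/2)(1-\beta/4)\ge1$, so (4) holds. Also $P\le6\sigma$, and hence $\Lambda\le\bar\Lambda:=\theta+18\sigma\sum_jH_j$ for every $k$. We make three small modifications.

1. Remove the truncation from the blocks with density $H_jp$. The mean displacement is at most $2\sigma\,\mathsf E[|\zeta|;|\zeta|>k]\le2\sigma e^{-k^2/2}$. We choose a polynomially bounded $k$ with $6\bar\Lambda\sigma e^{-k^2/2}\le\Delta_0/100$.
2. Collapse each $X_{i0}$ to an atom at its center. The total cost is at most $\theta\omega\le\Delta_0/100$.
3. Replace every atom by a normal law with the same center and a rational standard deviation $\sigma'$ satisfying $0<3\Lambda\sigma'\le\Delta_0/100$.

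The result is a mixture of normal laws with rational weights and centers, and standard deviations $\sigma$ or $\sigma'$. Let the integer $B$ bound $\sigma$, $\sigma'$ and the absolute values of the centers, and put

$$\kappa=\frac{\Delta_0}{1800\,\Lambda B^2}.$$

After the map $x\mapsto1+\kappa x$, each component is the law of $F+s\zeta$, where $|F-1|$ and $s$ are at most $\kappa B\le1/2$. Replace it by the law of $Fe^{s\zeta-s^2/2}$, which has the same mean. Since

$$\mathsf E\bigl(e^{s\zeta-s^2/2}-1-s\zeta\bigr)^2=e^{s^2}-1-s^2\le s^4,$$

the mean displacement is at most $Fs^2+|F-1|s\le3\kappa^2B^2$. By (2), the lower bound changes by at most $9\kappa^2B^2=G/100$. The total change is at most $3G/50+G/100<G/10$.

In both formats there are $3(5T+1)$ components. Every parameter can be chosen with polynomial bit length and computed in polynomial time. In particular, $P$ requires only polynomially many digits of a Gaussian integral. Thus $d$ is polynomially bounded as well. ■

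### 2.6 Extension to larger baskets and negative weights

The same instances settle three related problems.

**Corollary 7** *With data in binary and $d$ in unary, computing each of the following within $2^{-d}$ is EXPTIME-hard:*

*(a) the lower bound for a basket call on any fixed number $n\ge3$ of assets, in either format;*

*(b) the lower bound for the spread option $(S_1+S_2-S_3-1)^+$, in format* (H);

*(c) the smallest variance of $S_1+S_2+S_3$ for identical marginals, in format* (H).

**Proof:** For (a), add $n-3$ assets with $\mathsf E|S_i-1|\le2^{-d}/n$ and use the strike $n$. By the $n$-asset version of (2), the bound moves by less than $2^{-d}$, so two more binary places separate the cases. For (b), replace $S_3$ by $2-S_3$. For (c), the smallest variance is zero if $u\in\mathcal L$, and otherwise it is at least $(2L(\mu))^2\ge64\cdot4^{-d}$. ■

## 3 Size of Sub-replicating Portfolios

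A sub-replicating portfolio consists of cash and finitely many calls on single assets, and its payoff nowhere exceeds that of the basket. In the lognormal experiments of [1], two strikes per asset come very close to the lower bound. The following example shows that in general the number of strikes cannot be bounded by any function of the number of mixture components, or by any polynomial in the bit length. It rests on a parity obstruction found by Mao, Wang and Wang [18] for sums of two uniform variables.

**Proposition 8** *Let $J\ge1$ be an integer, $a=2J+1$ and $K=a+2$. Let $\mu_1=\mu_2$ be uniform on $[0,a]$, and let $\mu_3$ be the equal mixture of the uniform laws on the intervals of length $1/a$ centered at $1$ and $3$. Then the lower bound is at least $1/(15a)$, but every sub-replicating portfolio of positive price uses at least $J/2$ distinct calls.*

**Proof:** Write $X=S_1$, $Y=a-S_2$ and $S_3=2+\epsilon+V$, where $\epsilon=\pm1$ and $\mathsf E|V|=1/(4a)$. Then $\sum_iS_i-K=X-Y+\epsilon+V$ has mean zero. We have

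$$\sin\pi X+\sin\pi Y=\sin\pi Y-\sin\pi(X+\epsilon)\le\pi|X-Y+\epsilon|,$$

and the left-hand side has expectation $4/(\pi a)$. The lower bound is thus at least $(4/\pi^2-1/4)/(2a)\ge1/(15a)$.

Suppose that, for some $k\in\{0,\dots,J-1\}$, the first two legs of a sub-replicating portfolio are affine on $[2k,2k+3]$ as functions of $X$ and $Y$. In both laws, move the mass of this interval uniformly onto $[2k+\frac12,2k+\frac52]$. Its mean is preserved, so the price of the portfolio does not change.

The new common law of $X$ and $Y$ is a mixture of uniform laws on intervals of length two. On each such interval, set $\epsilon=1$ when $X$ is in the left half and $\epsilon=-1$ otherwise, and let $Y=X+\epsilon$. The replacement (9), with $\omega'=1/a$, incorporates $V$. In the resulting model the basket pays nothing, so the price of the portfolio is at most zero.

A portfolio of positive price must therefore have a kink in one of its first two legs inside each of the $J$ intervals $(2k,2k+3)$. One call serves at most two of these intervals. ■

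## 4 Conclusion

When call prices are supplied by a formula, the step from two assets to three takes the lower bound from a single integral to an EXPTIME-complete problem. For histograms and lognormal mixtures with arbitrarily many components, discretization reaches accuracy $\varepsilon$ in time polynomial in the size of the data and $(1+K)/\varepsilon$. We showed that this dependence cannot be reduced to a polynomial in $\log(1/\varepsilon)$, even for three identical assets and $K=3$. Any efficiently evaluable formula for three or more assets must therefore restrict the marginals.

Two questions remain. Corollary 3 gives a lower bound of the form $2^{N^c}$, and we do not know whether a fixed power of $1/\varepsilon$ is unconditionally necessary. Our densities also have many modes, so the argument does not determine the complexity for three unimodal marginals or for mixtures with a bounded number of components.
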